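# Learning the Kernel in a hyper-RKHS Cubes the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-stage hyper-kernel method regresses the ideal kernel $yy^\top$ in a hyper-reproducing kernel Hilbert space (hyper-RKHS) and passes the result to a kernel machine. Existing rates concern the first stage, and do not say whether the final predictor beats one built on a fixed kernel. We determine the gain. For targets with $s$ nonzero coefficients among $N$ bounded orthonormal functions, a fixed kernel needs order $N$ samples. Up to logarithmic factors, ridge regression in the best hyper-RKHS needs exactly $(Ns^2)^{1/3}$. The best method in the whole framework needs exactly $s+(Ns)^{1/3}$, and a convex constrained regression attains this. The lower bounds hold for every hyper-kernel and every second-stage loss. On Barron classes in high dimension, the constrained method with $m$ samples does as well as fixed-kernel ridge regression with $m^3$ samples. For shallow ReLU networks in dimension $d\ge3$, the optimal exponent of the framework is $\min\{9/d,(d+3)/(2d+3)\}$, which is the minimax exponent exactly when $d\le16$.

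**Keywords:** hyper-RKHS, kernel learning, sample complexity, indefinite kernels, approximation theory

## 1. Introduction

A kernel machine trained on $m$ points returns a combination of $m$ functions that are fixed before the labels are seen. This makes it easy to compute, but limits what it can learn. Whatever the kernel, it needs $\Omega(N)$ samples to learn an unknown member of a family of $N$ orthonormal functions (Warmuth and Vishwanathan, 2005; Kamath et al., 2020; Hsu, 2025). For the same reason it suffers from the curse of dimensionality on the function classes of shallow neural networks (Barron, 1993; Siegel and Xu, 2024).

Ong et al. (2005) proposed to learn the kernel as an element of a hyper-RKHS, a Hilbert space whose elements are themselves kernels. Liu et al. (2021) study a two-stage version. Stage 1 regresses the ideal kernel $yy^\top$ in the hyper-RKHS, with no positivity constraint. Stage 2 trains a kernel machine with the resulting, possibly indefinite, kernel. Their motivation is the poor adaptivity of a fixed RKHS, and they prove convergence rates for stage 1. Such rates do not compare the final predictor with its fixed-kernel competitors, so the motivating question has remained open:

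> *How many samples does learning the kernel in a hyper-RKHS save?*

Parities suggest the answer. Let $y=\chi(x)$ be a parity on $\{\pm1\}^d$, and multiply points coordinatewise. The entry $y_iy_{i'}$ reveals $\chi(x_ix_{i'})$, so stage 1 learns a translation-invariant kernel at about $m^2$ arguments. Stage 2 evaluates this kernel at the $m$ arguments $xx_l$. The label of $x$ is therefore available once $x=x_ix_{i'}x_l$ for some triple, which requires $m^3\approx2^d$.

We show that this cubic law persists without group structure, with noise, and for targets with many components, and that no hyper-kernel improves on it. Our contributions are as follows.

**Algorithmically**, Section 2 gives two instances of the framework. One solves a linear system in each stage. The other adds a positive definiteness constraint and a trace penalty to stage 1. We prove an oracle inequality for the final predictor of each.

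**Theoretically**, Section 3 gives matching upper and lower bounds. For $s$-sparse targets among $N$ bounded orthonormal functions, the sample complexities up to logarithms are:

| How the kernel is obtained | Samples |
|---|---|
| fixed in advance | $N$ |
| ridge regression on $yy^\top$ in a hyper-RKHS | $(Ns^2)^{1/3}$ |
| any hyper-kernel method | $s+(Ns)^{1/3}$ |
| a polynomial of even degree $q$ in the labels | $s(N/s)^{1/(q+1)}$ |

We also show that the negative eigenvalues produced by stage 1 are needed for the second row, in a sense made precise below, and we derive rates on Barron and ReLU classes. Section 4 contains the proofs, with technical steps in Appendix A. Section 5 discusses related work.

## 2. Two-Stage Learning in hyper-RKHS

### 2.1 Hyper-kernel Methods

Let $(x_i,y_i)_{i=1}^m$ be an i.i.d. sample from a distribution $\rho$ on $X\times\mathbb R$ with marginal $\rho_X$. All kernels are bounded and measurable. Positive definite (PD) means that all Gram matrices are positive semidefinite.

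A *hyper-kernel* is a PD kernel $\underline k$ on $X\times X$ whose sections $\underline k((x,x'),\cdot)$ are PD kernels on $X$. Its RKHS $\underline{\mathcal H}$ is a hyper-RKHS. The representer theorems of the two stages lead to the following definition.

**Definition 1 (hyper-kernel method).** A hyper-kernel method outputs
$$\hat f=b+\sum_{l=1}^m\alpha_l\,\hat k(x_l,\cdot),\qquad \hat k=\sum_{i,i'=1}^m\beta_{ii'}\,\underline k\big((x_i,x_{i'}),\cdot\big).\tag{1}$$
The coefficients $b,\alpha,\beta$ are arbitrary functions of the data. The hyper-kernel may depend on $\rho_X$, the target class, the inputs and independent randomness, but not on the labels.

This covers the ridge and support vector models of Liu et al. (2021), including their Nyström and divide-and-conquer versions. It also covers the programs of Ong et al. (2005) and Pan et al. (2017), which impose $\beta\ge0$.

**Definition 2 (degree-$q$ method).** A degree-$q$ method outputs $b+\sum_l\alpha_l\hat k(x_l,\cdot)$ with arbitrary $b,\alpha$. Here $\hat k$ is a polynomial of degree at most $q$ in $(y_1,\dots,y_m)$, whose coefficients are kernels that do not depend on the labels.

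Fixed-kernel methods have degree $0$. Kernel ridge regression on $yy^\top$ in a hyper-RKHS (hyper-KRR) has degree $2$ for every hyper-kernel and every ridge parameter, because $\beta$ is linear in $yy^\top$.

### 2.2 Regression Models

Split the sample into groups $I_0,I_1,\dots,I_q$ of size $n$, with $q=2$ unless stated otherwise. For $g\ge1$ and $i\in I_g$, let $\tilde y_i$ be $y_i$ minus the mean label of $I_g$. Stage 1 uses the objective
$$\mathcal J(k)=\frac1{n^2}\sum_{i\in I_1,\;i'\in I_2}\big(k(x_i,x_{i'})-\tilde y_i\tilde y_{i'}\big)^2+\lambda\|k\|_{\underline{\mathcal H}}^2 .\tag{2}$$
Stage 2 is ridge regression with an offset on $I_0$. With $\mathbf K$ the Gram matrix of $\hat k$ on $I_0$, it solves
$$(\mathbf K+n\nu I)\alpha+b\mathbf 1=(y_l)_{l\in I_0},\qquad \mathbf 1^\top\alpha=0.\tag{3}$$
If this system is singular, the output is $0$. Adding a constant to $\hat k$ does not change the predictor, and neither does multiplying $\hat k$ and $\nu$ by the same factor.

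### 2.3 Choice of Hyper-kernels

Let $\phi_0=1,\phi_1,\phi_2,\dots$ be a finite or infinite orthonormal system in $L^2(\rho_X)$ with $|\phi_j|\le B$. Put
$$k_j=B^2+\phi_j\otimes\phi_j,\qquad \hat\theta_j^{(g)}=\frac1n\sum_{i\in I_g}\tilde y_i\phi_j(x_i)\qquad(1\le j\le N).$$
The $k_j$ are linearly independent, PD and pointwise nonnegative. Hence both constructions below are hyper-kernels.

**Model A (hyper-KRR).** Given $\tau_j>0$, minimize (2) for $\underline k=\sum_{j\le N}\tau_j^{-2}k_j\otimes k_j$, and take $\nu=1/\lambda$.

Write $\lambda\hat k=\sum_jw_jk_j$. Because the labels are centered, the normal equations are
$$\big(\operatorname{diag}(\tau_j^2)+\widehat T/\lambda\big)w=\big(\hat\theta^{(1)}_j\hat\theta^{(2)}_j\big)_j,$$
where $\widehat T$ is the empirical Gram matrix of the $k_j$. For bounded labels there is therefore a deterministic $\lambda_0$ such that, for $\lambda\ge\lambda_0$ and $q=2$,
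$$\|w-\hat w\|_1\le\frac1n,\qquad \hat w_j:=\prod_{g=1}^q\frac{\hat\theta_j^{(g)}}{\tau_j}.\tag{4}$$
We always take $\lambda\ge\lambda_0$. For even $q\ge4$, Model A means $\hat k=\sum_j\hat w_jk_j$ with $\nu=1$. In every case it is a degree-$q$ method.

**Model B (constrained hyper-KRR).** Partition $[N]=\{1,\dots,N\}$ into blocks $J_1,\dots,J_p$. Draw independent weights $\omega_j$ uniformly from $[1,2]$, and put
$$K_r=\sum_{j\in J_r}\omega_jk_j,\qquad \underline k=\sum_{r\le p}K_r\otimes K_r .$$
Stage 1 minimizes $\mathcal J(k)+2\mu\operatorname{tr}_0(k)$ over the PD elements of $\underline{\mathcal H}$. Here $\operatorname{tr}_0(k)=\int k(x,x)\,d\rho_X-\iint k\,d\rho_X\,d\rho_X$.

For $k=\sum_rw_rK_r$ the constraint is $w\ge0$, and $\operatorname{tr}_0(k)=\sum_rw_r\sum_{j\in J_r}\omega_j$. Stage 1 is thus a convex quadratic program. If its solution is not of the form (1), the output is $0$. Lemma 9 shows that this is unlikely.

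## 3. Generalization Properties of the Final Predictor

### 3.1 Problem Settings and Notations

Let $f_\rho(x)=\mathbb E[y\mid x]$ and $\theta_j=\langle f_\rho,\phi_j\rangle$. The symbol $\|\cdot\|$ denotes the $L^2(\rho_X)$ norm of a function, the Euclidean norm of a vector and the operator norm of a matrix.

Fix $\sigma\in[0,1]$ and $\delta\in(0,1/4]$. A method *learns a class $F$ to error $\epsilon$* if $\|\hat f-f_\rho\|^2\le\epsilon$ with probability at least $1-\delta$ whenever $f_\rho\in F$ and $|y-f_\rho(x)|\le\sigma$. We study three classes.

- The sparse class $\Sigma_{N,s}$ consists of the functions $\sum_{j=1}^N\theta_j\phi_j$ with $\|\theta\|\le1$ and at most $s$ nonzero coefficients.
- For an infinite system and $a>0$, the class $\mathcal B_a$ consists of the functions $\sum_{j\ge0}\theta_j\phi_j$ with $|\theta_0|+\sum_{j\ge1}j^a|\theta_j|\le1$. For the trigonometric basis of the $d$-torus ordered by frequency, $\mathcal B_{1/d}$ is the periodic Barron class, up to constants.
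- The ReLU class $\mathcal F_d$ is the closed absolutely convex hull of the neurons $g_v(x)=\max\{0,\langle v,(x,1)\rangle\}$ with $\|v\|=1$. Here $\rho_X$ is uniform on the unit ball of $\mathbb R^d$.

Constants $c,C>0$ depend only on $B,q,\delta,a,d$, and in Theorem 1 also on $\epsilon$.

### 3.2 Main Results

**Theorem 1 (sparse targets).** *Let $1\le s\le N$ and $0<\epsilon\le1/8$.*

*(a) The least $m$ for which some hyper-kernel method learns $\Sigma_{N,s}$ to error $\epsilon$ satisfies*
$$c\,\big(s+(Ns)^{1/3}\big)\le m\le C\,\big(s+(Ns)^{1/3}\big)\log(eN).$$
*Model B attains the upper bound.*

*(b) For even $q\ge2$, the least $m$ for which some degree-$q$ method does so satisfies*
$$c\,s(N/s)^{1/(q+1)}\le m\le C\,s(N/s)^{1/(q+1)}\log^2(eN).$$
*Model A attains the upper bound. The lower bound holds for every $q\ge0$.*

*Both lower bounds hold already for noiseless labels.*

**Remark.** For $q=2$, part (b) says that hyper-KRR followed by any kernel machine needs order $(Ns^2)^{1/3}$ samples. When $s\le\sqrt N$, the constraint in Model B therefore saves a factor $s^{1/3}$, up to logarithms. No choice of hyper-kernel recovers this factor.

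**Remark.** Model A need not list the $N$ functions. For parities of degree $h$ on $\{\pm1\}^d$ and constant $\tau_j$, its hyper-kernel at $((x,x'),(z,z'))$ is proportional to $N+e_h(xx')+e_h(zz')+e_h(xx'zz')$. Here $e_h$ is the elementary symmetric polynomial, which costs $O(dh)$ operations. Two linear solves thus learn these parities from $\tilde O(d^{h/3})$ noisy samples, while a fixed kernel needs order $\binom dh$.

Liu et al. (2021) allow indefinite kernels but do not claim that they predict better. The next result shows that they can. It concerns rules of the same form as Model A that are PD by construction.

**Proposition 2 (the role of negative eigenvalues).** *Let $\phi_1,\dots,\phi_N$ be the nonconstant parities on $\{\pm1\}^d$, with $\rho_X$ uniform and $\sigma=1$. Suppose that stage 1 uses one part of the sample and returns $\mathrm{const}+\sum_jw_j\phi_j\otimes\phi_j$, where each $w_j$ is a nonnegative quadratic form in the labels of that part. Suppose that stage 2 is (3) on the other part, with any $\nu>0$. Then learning $\Sigma_{N,1}$ to error $1/8$ requires $m\ge c\sqrt N$.*

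By Theorem 1, $\tilde O(N^{1/3})$ samples suffice once the quadratic forms may change sign.

For $\mathcal B_a$, the benchmark is
$$R(m)=\max\big\{m^{-2a},\ (\sigma^2/m)^{2a/(1+2a)}\big\}.$$
Ridge regression with any fixed kernel has worst-case expected error at least $cR(m)$, as we recall in Section 4.1.

**Theorem 3 (Barron classes).** *Let $m\ge C$ and $\bar m=m/\log^2m$.*

*(a) No hyper-kernel method learns $\mathcal B_a$ to error $c\,m^{-6a}$. No degree-$q$ method learns it to error $c\,m^{-2a(q+1)}$.*

*(b) If $a\le1/18$, then for every $\sigma\in[0,1]$ Model B learns $\mathcal B_a$ to error $CR(\bar m^3)$. If $\sigma=1$, then for every $a<1/2$ it learns $\mathcal B_a$ to error $CR(\bar m^3)+C\bar m^{-(1+2a)/(2+2a)}$.*

*(c) If $q\ge2$ is even and $a\le q/(2(q+1)^2)$, Model A learns $\mathcal B_a$ to error $C\bar m^{-2a(q+1)/(1+2a(q+1))}$.*

**Remark.** Take $a=1/d$. Without noise and for $d\ge18$, the optimal exponent is exactly $6/d$, whereas a fixed kernel cannot exceed $2/d$. With $\sigma=1$ and $d\ge9$, fixed-kernel ridge regression has exponent at most $2/(d+2)$. Hyper-KRR attains $6/(d+6)$ and Model B attains $6/(d+2)$. By (a) and (c), degree $q\asymp d$ is necessary and sufficient for an exponent that stays bounded away from zero as $d$ grows.

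**Theorem 4 (ReLU networks).** *Let $d\ge3$ and $\sigma=1$. Up to powers of $\log m$, the least error to which a hyper-kernel method learns $\mathcal F_d$ is*
$$m^{-\min\{9/d,\ (d+3)/(2d+3)\}}.$$
*The framework therefore attains the minimax exponent $(d+3)/(2d+3)$ if and only if $d\le16$.*

**Remark.** The upper bounds in Theorems 1 and 3 come from the explicit models of Section 2. The upper bound in Theorem 4 uses the full freedom of Definition 1, and we make no claim about its computational cost or numerical stability.

## 4. Framework of Proofs

There are two difficulties. For the lower bounds, (1) lies in a space of dimension at most $m^3+1$, but this gives only $m^3\gtrsim N$ and misses the dependence on $s$. For the upper bound of Model A, the spurious part of the learned kernel can be much larger in $L^2$ than the useful part. An error bound for stage 1 is then of no use. Instead we show that the spurious part is small in operator norm on the second-stage sample.

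Proposition 2 and Theorem 4 are proved in Appendices A.6 and A.7.

### 4.1 Lower Bounds by Counting Monomials

For $v\in\mathbb R^N$, let $v^{[t]}$ be the vector of products $\prod_{j\in T}v_j$, indexed by the $t$-subsets $T\subset[N]$. For $\Gamma\subset\mathbb R^N$ put $h_t(\Gamma)=\dim\operatorname{span}\{v^{[t]}:v\in\Gamma\}$. Rescaling $\Gamma$ does not change $h_t(\Gamma)$.

**Lemma 5.** *Let $S$ be a uniformly random $s$-subset of $[N]$ and let $t=\lceil s/2\rceil$. For every $\Gamma\subset\mathbb R^N$,*
$$\Pr\big\{\exists v\in\Gamma:\ \|v-\mathbf 1_S\|^2\le s/8\big\}\le h_t(\Gamma)\,(16es/N)^t .$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the vectors $v^{[t]}$, $v\in\Gamma$. Call $T$ *heavy* if $\Pi_{TT}\ge(16e)^{-t}$. Since $\operatorname{tr}\Pi=h_t(\Gamma)$, there are at most $h_t(\Gamma)(16e)^t$ heavy sets.

Suppose that $v\in\Gamma$ and $\|v-\mathbf 1_S\|^2\le s/8$. Fewer than $s/2$ indices of $S$ have $v_j<1/2$, so $v_j\ge1/2$ on some $t$-set $T\subset S$. Also $\|v\|^2\le2s\le4t$, and hence
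$$\|v^{[t]}\|^2\le\|v\|^{2t}/t!\le(4e)^t .$$
Therefore $\Pi_{TT}\ge(v^{[t]}_T)^2/\|v^{[t]}\|^2\ge(16e)^{-t}$, and $S$ contains a heavy set. A fixed $t$-set lies in $S$ with probability at most $(s/N)^t$. A union bound completes the proof. ∎

Condition on the inputs and on the method's own randomness. Let $\Gamma$ be the set of vectors $(\langle\hat f,\phi_j\rangle)_{1\le j\le N}$ obtained from all possible coefficients and labels. This set does not depend on the target, and the offset does not affect it. Assume that $m\ge s/4$.

For a hyper-kernel method, $v\in\Gamma$ is bilinear in $(\beta,\alpha)$. Thus $v^{[t]}$ is a fixed linear image of the vector of monomials of bidegree $(t,t)$, and
$$h_t(\Gamma)\le\binom{m^2+t-1}{t}\binom{m+t-1}{t}\le\big(36e^2m^3/s^2\big)^t .$$
For a degree-$q$ method, $v$ is a polynomial of degree at most $q+1$ in the $2m$ variables $(y,\alpha)$, and
$$h_t(\Gamma)\le\binom{2m+(q+1)t}{(q+1)t}\le(8em/s)^{(q+1)t}.$$
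For the random target $f=\gamma\sum_{j\in S}\phi_j$ with any $\gamma>0$, Bessel's inequality and Lemma 5 now give
$$\Pr\Big\{\|\hat f-f\|^2\le\frac{\|f\|^2}8\Big\}\le
\begin{cases}\big(Cm^3/(Ns)\big)^t&\text{for hyper-kernel methods,}\\[2pt]
\big(Cm^{q+1}/(Ns^q)\big)^t&\text{for degree-}q\text{ methods.}\end{cases}\tag{5}$$

*Proof of the lower bounds in Theorem 1.* We first check that every successful method has $m\ge s/4$. Let $\theta$ be uniform on the unit sphere of the first $s$ coordinates, with noiseless labels. Let $P$ project onto the row space of $(\phi_j(x_i))_{i\le m,\,1\le j\le s}$.

Given the inputs, $\theta'=2P\theta-\theta$ has the same law and the same labels as $\theta$. One output can have error at most $1/8$ for both only if $4(1-\|P\theta\|^2)\le1/2$. Since $\mathbb E\|P\theta\|^2\le m/s$, this has probability at most $8m/(7s)$. Hence $3/2\le1+8m/(7s)$, which gives $m\ge s/4$.

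Now apply (5) with $\gamma=s^{-1/2}$. Its left side is at least $3/4$, so the base of the power on the right is at least $3/4$. ∎

*Proof of Theorem 3(a).* Apply (5) with $s=1$ and $\gamma=N^{-a}$, taking $N=\lceil2Cm^3\rceil$ or $N=\lceil2Cm^{q+1}\rceil$. ∎

It remains to justify the benchmark $R(m)$. Its first term is the case $q=0$ above. For the second, consider an estimator that is linear in the labels, with independent noise $\pm\sigma$. Let $\gamma_j$ be the $j$th coefficient it returns on the labels $(\phi_j(x_i))_i$. By Cauchy–Schwarz, that coefficient has variance at least $\sigma^2\gamma_j^2/(B^2m)$. The expected error averaged over the targets $N^{-a}\phi_j$, $j\le N$, is then at least
$$\sum_{j\le N}\Big[N^{-1-2a}(1-\gamma_j)^2+\frac{\sigma^2\gamma_j^2}{B^2m}\Big]\ge\frac12\min\Big\{N^{-2a},\frac{\sigma^2N}{B^2m}\Big\}.$$
Optimizing over $N$ gives the claim.

### 4.2 Error Decomposition

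Throughout Sections 4.2 and 4.3, put $L=2+\log(nN)$ and $\kappa=\sqrt{L/n}$. We assume that for some $M\ge1$,
$$\|f_\rho\|\le1,\qquad \operatorname{Var}(y\mid x)\le\sigma^2\le1,\qquad |y|\le M,\qquad M^2L\le cn.\tag{6}$$
In hypotheses, $c$ is sufficiently small and $C_1$ is sufficiently large. Let $\Phi=(\phi_j(x_l)/\sqrt n)_{l\in I_0,\,j\in[N]}$. For $A\subset[N]$ put $f_A=\theta_0+\sum_{j\in A}\theta_j\phi_j$.

The next proposition splits a kernel into a positive part of low rank and an arbitrary signed remainder. Its proof is in Appendix A.2.

**Proposition 6.** *Let $\hat k=\mathrm{const}+\sum_{j\le N}(v_j+\xi_j)\phi_j\otimes\phi_j$ be deterministic. Suppose that $v_j>0$ on $A$, that $v_j=0$ off $A$, and that $|A|+1\le cn/L$. Put $\Xi=\operatorname{diag}(\xi)$ and $H=\Phi\Xi\Phi^\top$. With probability at least $1-\delta/2$ the following holds. If $\|H\|\le1/2$, then (3) with $\nu=1$ has a unique solution, and*
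$$\|\hat f-f_\rho\|^2\le C\Big[\|f_\rho-f_A\|^2+\sum_{j\in A}\theta_j^2\min\{1,v_j^{-2}\}+\frac{\sigma^2}n\Big(1+\sum_{j\in A}\min\{1,v_j\}\Big)+\|H\|^2+\|\Xi\Phi^\top\|^2\Big].$$

### 4.3 Estimating the Learned Kernel

Write $\Delta_j^{(g)}=\hat\theta_j^{(g)}-\theta_j$ and $\|Z\|_L=(\mathbb E|Z|^L)^{1/L}$. The next three lemmas are proved in Appendices A.3–A.5.

**Lemma 7.** *We have $\|\Delta_j^{(g)}\|_L\le C\kappa$. For deterministic $z\in\mathbb R^N$ and $0\le h\le q$,*
$$\Big\|\sum_jz_j\prod_{g=1}^h\Delta_j^{(g)}\Big\|_L\le CM\kappa^h\|z\|+C(M\kappa^2)^h\|z\|_1 .$$

**Lemma 8.** *For deterministic $\xi$, with $H$ and $\Xi$ as above,*
$$\mathbb E\big[\|H\|^2+\|\Xi\Phi^\top\|^2\big]\le C\Big(\|\xi\|_\infty^2+\frac Ln\|\xi\|^2+L^2\,\mathbb E\max_{l,l'}H_{ll'}^2\Big).$$

**Lemma 9.** *In Model B, suppose that $p\le c(n/L)^2$. With probability at least $1-\delta/4$, the sections $\underline k((x_i,x_{i'}),\cdot)$ with $i\in I_1$, $i'\in I_2$ span $\underline{\mathcal H}$.*

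Markov's inequality gives $\Pr\{|Z|>eu\|Z\|_L\}\le u^{-2}/(nN)$ for $u\ge1$. The bounds of Lemma 7 therefore hold simultaneously, up to a constant, for any $O(N)$ of the variables it covers. In particular, for large $C_0$ the event
$$\Omega=\Big\{\max_{j,g}|\Delta_j^{(g)}|\le C_0\kappa\Big\}$$
has probability at least $1-\delta/4$.

**Proposition 10 (oracle inequality for Model A).** *Put $\zeta_j=(\kappa/\tau_j)^q$ and $\mathcal V=\|\zeta\|_\infty^2+L^2\|\zeta\|^2/n$. Suppose that $\mathcal V\le c$ and $N(M^2L)^q\le n^{q+1}$. With probability at least $1-\delta$,*
$$\|\hat f-f_\rho\|^2\le C\Big[\|f_\rho-f_{[N]}\|^2+\sum_{j\le N}\min\{\theta_j^2,\tau_j^2\}+\mathcal V+\frac1n\Big].$$

For $q=2$ and constant $\tau_j=\tau$, the dimension enters through $N/(n^3\tau^4)$, in place of the usual $N/n$.

*Proof.* Let $A=\{j\in[N]:|\theta_j|\ge2C_0\kappa\}$. Then $|A|\le n/(4C_0^2L)$, so Proposition 6 applies once $C_0$ is large. Put $v_j=\hat w_j\mathbf 1_{j\in A}$ and $\xi_j=\hat w_j\mathbf 1_{j\notin A}$. Adding the error $w-\hat w$ from (4) to $\xi$ changes each of $\|H\|$ and $\|\Xi\Phi^\top\|$ by at most $B^2/n$, so we may ignore it.

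*The positive part.* On $\Omega$ we have $v_j\asymp(\theta_j/\tau_j)^q>0$ for $j\in A$, because $q$ is even. Also $\tau_j\ge\kappa\ge n^{-1/2}$. For $j\in A$, both $\theta_j^2\min\{1,v_j^{-2}\}$ and $\min\{1,v_j\}/n$ are therefore at most $C\min\{\theta_j^2,\tau_j^2\}$. For $j\notin A$, the same bound holds for $\theta_j^2$.

*The signed part.* On $\Omega$ we have $|\xi_j|\le C\zeta_j$. To bound the entries of $H$, fix the inputs in $I_0$ and expand the product in
$$nH_{ll'}=\sum_{j\notin A}\tau_j^{-q}\phi_j(x_l)\phi_j(x_{l'})\prod_{g=1}^q\big(\theta_j+\Delta_j^{(g)}\big).$$
Each of the $2^q$ resulting sums is covered by Lemma 7. If it has $h$ factors $\Delta$, its coefficients satisfy $|z_j|\le B^2\tau_j^{-q}|\theta_j|^{q-h}\mathbf 1_{j\notin A}$. Using $|\theta_j|\le2C_0\kappa$ off $A$, $M\kappa\le1$ and $\|\theta\|\le1$, we obtain
$$\begin{aligned}
M\kappa^h\|z\|&\le CM\|\zeta\| &&\text{for all }h,\\
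(M\kappa^2)^h\|z\|_1&\le C\kappa^{-1}\textstyle\sum_j\zeta_j|\theta_j|\le C\kappa^{-1}\|\zeta\| &&\text{for }h<q,\\
(M\kappa^2)^q\|z\|_1&\le C(M\kappa)^q\sqrt N\,\|\zeta\| &&\text{for }h=q.
\end{aligned}$$
By the hypotheses, all three are at most $C\sqrt n\,\|\zeta\|$. Thus $\|H_{ll'}\|_L\le C\|\zeta\|/\sqrt n$, including on the diagonal. Since $n^{4/L}\le e^4$, it follows that $\mathbb E\max_{l,l'}H_{ll'}^2\le C\|\zeta\|^2/n$.

Lemma 8, applied conditionally on $I_1,\dots,I_q$, now gives
$$\mathbb E\big[\mathbf 1_\Omega\big(\|H\|^2+\|\Xi\Phi^\top\|^2\big)\big]\le C\mathcal V .$$
Outside a further event of probability $\delta/4$, both squared norms are at most $C\mathcal V$, and in particular $\|H\|\le1/4$. Proposition 6, applied conditionally on $I_1,\dots,I_q$, completes the proof. ∎

**Proposition 11 (oracle inequality for Model B).** *Put $\mathcal R=\sum_r\min\{\|\theta_{J_r}\|^2,\mu|J_r|\}$. Suppose that $p\le c(n/L)^2$, that $\mathcal R\le c\mu n/L$, and that one of the following holds:*

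*(i) $\mu\ge C_1L/n$;*

*(ii) $|J_r|\le n/L$ and $\mu\sqrt{|J_r|}\ge C_1M^2L/n$ for every $r$.*

*For all sufficiently large $\lambda$ and all $0<\nu\le\mu/(\lambda n)$, with probability at least $1-\delta$,*
$$\|\hat f-f_\rho\|^2\le C\Big[\|f_\rho-f_{[N]}\|^2+\Big(1+\frac{\sigma^2}{\mu n}\Big)\mathcal R+\frac1n\Big].$$

*Proof.* Define
$$\mathcal E_r=\sum_{j\in J_r}\omega_j\theta_j^2,\qquad \hat{\mathcal E}_r=\sum_{j\in J_r}\omega_j\hat\theta_j^{(1)}\hat\theta_j^{(2)},\qquad \mu_r=\mu\sum_{j\in J_r}\omega_j .$$
We claim that with probability at least $1-\delta/4$,
$$|\hat{\mathcal E}_r-\mathcal E_r|\le(\mathcal E_r+\mu_r)/4\qquad\text{for all }r.\tag{7}$$
The difference equals $\sum_{j\in J_r}\omega_j\big[\theta_j(\Delta_j^{(1)}+\Delta_j^{(2)})+\Delta_j^{(1)}\Delta_j^{(2)}\big]$.

In case (i), on $\Omega$ each bracket is at most $\theta_j^2/4+5C_0^2\kappa^2$ in absolute value, which gives (7). In case (ii), Lemma 7 and $\kappa^2|J_r|\le1$ bound the difference, for all $r$ at once, by
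$$CM\kappa\|\theta_{J_r}\|+CM^2\kappa^2\sqrt{|J_r|}\le\mathcal E_r/4+CM^2\kappa^2\sqrt{|J_r|}.$$
This also gives (7).

Write $\hat k=\sum_rw_rK_r$, and let $\widehat T$ be the empirical Gram matrix of the $K_r$. The optimality conditions are
$$\lambda w_r=\big(\hat{\mathcal E}_r-\mu_r-(\widehat Tw)_r\big)_+ .$$
The entries of $\widehat T$ are nonnegative and bounded, so $0\le\lambda w_r\le|\hat{\mathcal E}_r|$. For $\lambda$ above a deterministic threshold we therefore have $0\le(\widehat Tw)_r\le\mu/8$. Then (7) has two consequences.

- If $w_r>0$, then $\mathcal E_r\ge3\mu_r/5$. The union $A$ of the selected blocks thus has $|A|\le4\mathcal R/\mu$.
- If $\mathcal E_r\ge2\mu_r$, then $\lambda w_r\ge\mu/8$. On such a block, $v_j:=w_r\omega_j/\nu\ge n/8$.

The blocks with $\mathcal E_r<2\mu_r$ have total energy $\sum_r\|\theta_{J_r}\|^2\le4\mathcal R$. Apply Proposition 6 to $\hat k/\nu$ with $\xi=0$, conditionally on stage 1. Lemma 9 ensures that $\hat k$ has the form (1). ∎

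### 4.4 Deriving the Rates

*Proof of the upper bounds in Theorem 1.* Take $M=B\sqrt s+1$, and let $C_2$ be a large constant. For both choices of $n$ below, $L\le C\log(C_2)\log(eN)$.

For (a), take $n=\lceil C_2(s+(Ns)^{1/3})\log(eN)\rceil$ and $\mu=C_1L/n$. Use at most $c(n/L)^2$ blocks, each of size at most $1+CNL^2/n^2$. At most $s$ blocks meet the support of $\theta$, so
$$\mathcal R\le C\big(sL/n+NsL^3/n^3\big).$$
This tends to $0$ as $C_2\to\infty$, uniformly in $N$ and $s$, and so does $M^2L/n$. Proposition 11(i) gives error at most $\epsilon$.

For (b), take $\tau_j^2=c_1/s$ with $c_1$ small, so that $\sum_j\min\{\theta_j^2,\tau_j^2\}\le c_1$. With $n=\lceil C_2\,s(N/s)^{1/(q+1)}\log^2(eN)\rceil$,
$$\mathcal V=\Big(\frac{Ls}{c_1n}\Big)^q\Big(1+\frac{L^2N}n\Big).$$
As $C_2\to\infty$, this tends to $0$ uniformly, as do $M^2L/n$ and $N(M^2L)^q/n^{q+1}$. Proposition 10 gives error at most $\epsilon$. ∎

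*Proof of Theorem 3(b).* Take $M=B+1$ and $\bar n=c_2n/\log n$ with $c_2$ small. Put $\epsilon=R(\bar n^3)$ for the first assertion, and $\epsilon=\max\{R(\bar n^3),\bar n^{-(1+2a)/(2+2a)}\}$ for the second. Let
$$N_*=\epsilon^{-1/(2a)},\qquad \mu=\max\{\sigma^2,\epsilon\}/\bar n .$$
The inequality $\epsilon\ge R(\bar n^3)$ gives $N_*\le\bar n^3$ and $N_*\mu\le\bar n^2\epsilon$.

Form consecutive blocks, giving the block that starts at $j$ the length $\lceil\epsilon^2j^{2a}/\mu\rceil$. Stop once all $j\le N_*$ are covered, and let $N$ be the last index used. Then $L\le C\log n$ and $\|f_\rho-f_{[N]}\|^2\le\epsilon$. Every block has length at most $\bar n+1\le n/L$. Summing over dyadic ranges of $j$ gives
$$p\le C\log n+CN_*^{1-2a}\mu/\epsilon^2\le C\bar n^2\le c(n/L)^2 .$$

A block that starts at an index $j$ with $\epsilon^2j^{2a}\ge\mu$ contributes at most
$$\|\theta_{J_r}\|\sqrt{\mu|J_r|}\le\sqrt2\,\epsilon\sum_{j\in J_r}j^a|\theta_j|$$
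to $\mathcal R$. The other blocks are singletons, and there are fewer than $(\mu/\epsilon^2)^{1/(2a)}$ of them.

For the first assertion, $\epsilon\ge\bar n^{-6a}\ge\bar n^{-1/3}$, so there are no blocks of the second kind. Moreover $\mu\sqrt{|J_r|}\ge\epsilon\sqrt\mu\ge\epsilon^{3/2}\bar n^{-1/2}\ge1/\bar n$, so (ii) holds.

For the second assertion, $\mu=1/\bar n$, so (i) holds. Blocks of the second kind contribute at most $\mu(\mu/\epsilon^2)^{1/(2a)}\le\epsilon$.

In both cases $\mathcal R\le3\epsilon\le3\mu\bar n\le c\mu n/L$ and $\sigma^2\le\mu n$. Proposition 11 gives error $C\epsilon$. ∎

*Proof of Theorem 3(c).* Put $D=q+1$ and $\bar n=n/\log^2n$. Take
$$\epsilon=\bar n^{-2aD/(1+2aD)},\qquad N=\lceil\epsilon^{-1/(2a)}\rceil,\qquad \tau_j=\epsilon j^a .$$
Then $\|f_\rho-f_{[N]}\|^2\le\epsilon$ and $\sum_j\min\{\theta_j^2,\tau_j^2\}\le\sum_j|\theta_j|\tau_j\le\epsilon$.

The condition $a\le q/(2D^2)$ is equivalent to $(\bar n\epsilon^2)^{-q}\le\epsilon$, so $\|\zeta\|_\infty^2\le C\epsilon$. It also implies $2aq<1$, so
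$$\frac{L^2}n\|\zeta\|^2\le C\bar n^{-D}\epsilon^{-2q}N^{1-2aq}\le C\bar n^{-D}\epsilon^{-q-1/(2a)}=C\epsilon .$$
The remaining hypotheses of Proposition 10 hold with $M=B+1$ for large $n$, and it gives error $C\epsilon$. ∎

## 5. Discussion

**Kernel learning.** Alignment with the ideal kernel is due to Cristianini et al. (2001). Its centered form and two-stage guarantees are due to Cortes et al. (2012). Srebro and Ben-David (2006) bound the estimation cost of choosing a kernel from a family, and Liu et al. (2021) bound the error of stage 1. To our knowledge, no earlier work determines the sample complexity of the final predictor over all hyper-kernels.

Our lower bounds concern the forms in Definitions 1 and 2. Other forms of kernel learning can escape them. Examples are sparse multiple kernel learning over a list of many more than $m^2$ kernels (Koltchinskii and Yuan, 2010), and optimization of a transformation inside the kernel (Zhu et al., 2025; Huang et al., 2025). The last paper also uses the word hyper-kernel, in this different sense. Since (5) decays exponentially in $s$, cross-validation over $e^{O(s)}$ hyper-kernels or ridge parameters changes only the constants in Theorem 1.

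**Widths.** The dimension argument for fixed kernels goes back to Barron (1993); see Hsu (2025). Buchfink et al. (2023) bound approximation by polynomial manifolds by passing to their linear span, which is essentially the case $t=1$ of our argument. They ask how sharp that bound is. Inequality (5) improves on it by a factor $s^q$ in the admissible $N$, and Theorem 1 shows that the improvement is tight up to logarithms. Counting monomials of high degree is an idea from algebraic complexity (Shoup and Smolensky, 1997; Raz, 2010). Lemma 5 makes it stable under a constant relative error.

**Other borrowed ideas.** The oracle quantities in Propositions 10 and 11 are those of coordinatewise and block thresholding (Donoho and Johnstone, 1994; Cai, 1999). The benchmark $R(m)$ is the classical linear minimax risk (Donoho et al., 1990). Lemma 8 follows the decoupling scheme used for random submatrices (Tropp, 2008). The proof of Theorem 4 uses Maurey's sampling argument (Pisier, 1981) and multilevel interpolation in the weights, in the spirit of Siegel and Xu (2024).

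## 6. Conclusion

Learning the kernel in a hyper-RKHS raises the number of orthogonal directions that $m$ samples can search from $m$ to $m^3$, and no further. For $s$-sparse targets this number is $m^3/s$ for the best method and $m^3/s^2$ for hyper-KRR, up to logarithms. In high dimension the gain roughly triples the convergence exponent, but does not remove the curse of dimensionality.

Some questions remain open. On Barron classes, the upper bounds for Model A, and for Model B with constant noise, match the lower bound only to leading order in $1/d$. Our explicit models use sample splitting and strong first-stage regularization. Finally, the lower bounds concern the squared error of the real-valued output, and do not cover its sign or a clipped version.

## Appendix A. Proofs

### A.1 Standard Inequalities

For i.i.d. copies $Z_1,\dots,Z_n$ of a real variable $Z$, the Rosenthal inequality of Pinelis (1994, Theorem 4.1) and $n^{1/L}\le e$ give
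$$\Big\|\frac1n\sum_i(Z_i-\mathbb EZ)\Big\|_L\le C\big(\kappa\,(\mathbb EZ^2)^{1/2}+\kappa^2\|Z\|_L\big).\tag{8}$$

Let $W=\sum_iT_i$ be a sum of independent positive semidefinite $D\times D$ matrices. By Tropp (2016, Theorem 5.1),
$$\mathbb E\|W\|\le2\|\mathbb EW\|+C\log(2D)\,\mathbb E\max_i\|T_i\|.\tag{9}$$
If $\|T_i\|\le\varrho$, the matrix Chernoff inequality (Tropp, 2012) gives
$$\Pr\{\lambda_{\min}(W)\le\tfrac12\lambda_{\min}(\mathbb EW)\}\le De^{-\lambda_{\min}(\mathbb EW)/(8\varrho)},\qquad \Pr\{\|W\|\ge u\}\le De^{-u/(15\varrho)}\tag{10}$$
for every $u\ge\frac32\|\mathbb EW\|$.

### A.2 Proof of Proposition 6

Put $u=\sqrt n\,\alpha$ and $\mathbf y=(y_l)_{l\in I_0}/\sqrt n$. System (3) becomes
$$\big(\Phi\operatorname{diag}(v)\Phi^\top+H+I\big)u+b\mathbf 1/\sqrt n=\mathbf y,\qquad \mathbf 1^\top u=0 .$$
If $\|H\|\le1/2$, the matrix in parentheses is at least $I/2$. The solution then exists, is unique, and satisfies $\|u\|\le2\|\mathbf y\|$.

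Let $A_0=A\cup\{0\}$, $\Psi=(\phi_j(x_l)/\sqrt n)_{l\in I_0,\,j\in A_0}$ and $G=\Psi^\top\Psi$. The rows of $\Psi$ have squared norm at most $cB^2/L$. By (10), $I/2\preceq G\preceq3I/2$ with probability at least $1-\delta/6$.

Put $\vartheta_0=b$ and $\vartheta_j=v_j(\Phi^\top u)_j$ for $j\in A$. Then
$$\hat f=\sum_{j\in A_0}\vartheta_j\phi_j+\sum_{j\le N}(\Xi\Phi^\top u)_j\phi_j .$$
Let $\Lambda$ be diagonal with $\Lambda_{00}=0$ and $\Lambda_{jj}=1/v_j$. The system gives $\Psi^\top u=\Lambda\vartheta$ and $\Psi\vartheta+Hu+u=\mathbf y$. With $\mathbf r=\mathbf y-\Psi\theta_{A_0}$, it follows that
$$\vartheta-\theta_{A_0}=(G+\Lambda)^{-1}\big[-\Lambda\theta_{A_0}+\Psi^\top\mathbf r-\Psi^\top Hu\big].$$
Since $G+\Lambda\succeq(I+\Lambda)/2$, we have $\|(G+\Lambda)^{-1}z\|\le2\|(I+\Lambda)^{-1/2}z\|$ for all $z$.

*Bias.* Split $\theta_{A_0}=\theta'+\theta''$, where $\theta''$ carries the coordinates with $\Lambda_{jj}>1$. The first part contributes at most $2\|\Lambda\theta'\|$. For the second,
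$$(G+\Lambda)^{-1}\Lambda\theta''=\theta''-(G+\Lambda)^{-1}G\theta''$$
has norm at most $4\|\theta''\|$. The squared bias is thus at most $C\sum_{j\in A}\theta_j^2\min\{1,v_j^{-2}\}$.

*Variance.* Each coordinate of $\Psi^\top\mathbf r$ has mean zero and variance at most $B^2(\sigma^2+\|f_\rho-f_A\|^2)/n$. Since $|A_0|\le n$,
$$\mathbb E\|(I+\Lambda)^{-1/2}\Psi^\top\mathbf r\|^2\le\frac{B^2\sigma^2}n\Big(1+\sum_{j\in A}\min\{1,v_j\}\Big)+B^2\|f_\rho-f_A\|^2 .$$

*Signed part.* The terms $\Psi^\top Hu$ and $\Xi\Phi^\top u$ contribute at most $C(\|H\|+\|\Xi\Phi^\top\|)\|\mathbf y\|$, and $\mathbb E\|\mathbf y\|^2\le2$.

Markov's inequality at level $\delta/6$ for each of the last two expectations completes the proof. ∎

### A.3 Proof of Lemma 7

Let a bar denote the average over one group. Then $\Delta_j=(\overline{y\phi_j}-\theta_j)-\bar y\,\bar\phi_j$, and $|\bar y\,\bar\phi_j|\le B|\bar y-\theta_0|+|\bar\phi_j|$. Since $\mathbb Ey^2\le2$ and $M\kappa\le1$, (8) gives $\|\Delta_j\|_L\le C\kappa$.

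For $\varphi=\sum_{j=1}^Nz_j\phi_j$, we have $\sum_jz_j\Delta_j=(\overline{y\varphi}-\mathbb E\,y\varphi)-\bar y\,\bar\varphi$. Using $|y|\le M$ and $\mathbb E\varphi=0$, (8) gives
$$\Big\|\sum_jz_j\Delta_j\Big\|_L\le CM\big(\kappa\|z\|+\kappa^2\|\varphi(x)\|_L\big).$$

Let $F_h(z)$ be the quantity to be bounded. Apply the last display to group $h$, conditionally on the earlier groups, with coefficients $z_j'=z_j\prod_{g<h}\Delta_j^{(g)}$. Minkowski's inequality with exponent $L/2$ and independence of the groups give $\big\|\,\|z'\|\,\big\|_L\le C\kappa^{h-1}\|z\|$. Hence
$$F_h(z)\le CM\kappa^h\|z\|+CM\kappa^2\sup_xF_{h-1}\big((z_j\phi_j(x))_j\big).$$
The claim follows by induction from $F_0(z)\le\|z\|_1$, $|\phi_j|\le B$ and $M\kappa\le1$. ∎

### A.4 Proof of Lemma 8

The matrix $\Xi\Phi^\top\Phi\Xi$ has mean $\Xi^2$. It is a sum of $n$ independent positive semidefinite terms of norm at most $B^2\|\xi\|^2/n$. By (9),
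$$\mathbb E\|\Xi\Phi^\top\|^2\le2\|\xi\|_\infty^2+CL\|\xi\|^2/n .$$

The diagonal of $H$ has norm at most $\max_l|H_{ll}|$. The off-diagonal part is four times the average over subsets $U\subset I_0$ of the block $H_{U,U^c}$, padded with zeros. By convexity it suffices to bound $\mathbb E\|H_{U,U^c}\|^2$ for a fixed $U$.

Given the inputs in $U$, the columns of this block are independent. The sum of their second-moment matrices has norm at most $\|\Xi\Phi^\top\|^2$. By (9),
$$\mathbb E\|H_{U,U^c}\|^2\le2\,\mathbb E\|\Xi\Phi^\top\|^2+CL\,\mathbb E\max_{l'\notin U}\sum_{l\in U}H_{ll'}^2 .$$
Now condition on the inputs outside $U$. Apply (9) to the independent diagonal matrices $\operatorname{diag}(H_{ll'}^2)_{l'\notin U}$, $l\in U$. Their entries have conditional mean at most $B^2\|\xi\|^2/n^2$, so
$$\mathbb E\max_{l'\notin U}\sum_{l\in U}H_{ll'}^2\le2B^2\|\xi\|^2/n+CL\,\mathbb E\max_{l,l'}H_{ll'}^2 .$$
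The three displays prove the lemma. ∎

### A.5 Proof of Lemma 9

We must show that the $n^2\times p$ matrix $(K_r(x_i,x_{i'}))$ has rank $p$. Its Gram determinant is a polynomial in $\omega$, and $\omega$ has a density and is independent of the inputs. It therefore suffices to find one $\omega\in\mathbb R^N$ for which the rank is $p$.

Take $\omega$ to be the indicator of a set $J$ containing one index from each block. It is then enough that the vectors $(\phi_j(x_i)\phi_j(x_{i'}))_{i\in I_1,i'\in I_2}$, $j\in J\cup\{0\}$, be linearly independent. Their normalized Gram matrix is
$$W=\frac1n\sum_{i\in I_1}D_iG_2D_i .$$
Here $D_i=\operatorname{diag}(\phi_j(x_i))_{j\in J\cup\{0\}}$, and $G_2$ is the empirical Gram matrix of these $\phi_j$ on $I_2$.

By (10), with probability at least $1-\delta/8$, all diagonal entries of $G_2$ are at least $1/2$ and $\|G_2\|\le C(1+pL/n)$. Condition on such an $I_2$. By orthonormality, $\mathbb EW$ is the diagonal part of $G_2$, so $\mathbb EW\succeq I/2$. Each summand has norm at most $C(1/n+pL/n^2)\le Cc/L$. For small $c$, (10) gives $W\succeq I/4$ with probability at least $1-\delta/8$. ∎

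### A.6 Proof of Proposition 2

Let $y=\phi_{j_*}(x)+\varepsilon$, with $j_*$ uniform on $[N]$ and $\varepsilon$ uniform on $[-1,1]$. Condition on the first-stage inputs, and write $w_j=y^\top Q_jy$ with $Q_j\succeq0$. Then
$$w_j\le4m\operatorname{tr}Q_j,\qquad \mathbb E[w_j\mid j_*]\ge\operatorname{tr}Q_j/3 .$$

Let $\gamma$ be the $\lceil N/10\rceil$-th largest of the traces. With probability at least $0.9$ we have $\operatorname{tr}Q_{j_*}\le\gamma$, and hence $w_{j_*}\le4m\gamma$. If $\gamma=0$, then on this event $\hat f\perp\phi_{j_*}$ and the method fails. So assume $\gamma>0$.

A nonzero nonnegative quadratic polynomial $w$ of a log-concave random vector satisfies $\Pr\{w\le u\,\mathbb Ew\}\le C\sqrt u$ (Carbery and Wright, 2001, Theorem 8). Each of the $\lceil N/10\rceil$ indices of largest trace therefore has $w_j\ge c\gamma$ with probability at least $0.95$. By Markov's inequality, with probability at least $0.9$ this holds on a set $U$ of at least $N/20$ indices.

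On the second-stage inputs, consider the Gram matrix $Z$ of $|U|^{-1}\sum_{j\in U}\phi_j\otimes\phi_j$. Its diagonal entries equal $1$, and its off-diagonal entries have second moment $1/|U|$. Thus $\mathbb E\|Z-I\|_F^2\le20m^2/N$. If $m^2/N$ is small, then $Z\succeq I/2$ with probability at least $0.9$.

All $w_j$ are nonnegative, so on these events $\alpha^\top\mathbf K\alpha\ge c\gamma N\|\alpha\|^2$ for $\alpha\perp\mathbf 1$. System (3) then gives $\|\alpha\|\le C\sqrt m/(\gamma N)$, and
$$|\langle\hat f,\phi_{j_*}\rangle|\le w_{j_*}\sqrt m\,\|\alpha\|\le Cm^2/N\le1/2 .$$
The error is thus at least $1/4$ with probability at least $0.7$. ∎

### A.7 Proof of Theorem 4

We use two published results. Siegel and Xu (2024) show that the Kolmogorov $n$-width of $\mathcal F_d$ in $L^2$ is at least $cn^{-3/(2d)}$, and that its metric entropy at radius $u$ is of order $u^{-2d/(d+3)}$. Their normalization of the neurons changes the class only by constant factors. Yang and Zhou (2024) give an estimator $\tilde f$ that, for bounded labels, satisfies $\|\tilde f-f_\rho\|^2\le Cm^{-(d+3)/(2d+3)}\log m$ with probability tending to one, uniformly over $\mathcal F_d$.

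**Lower bound.** For labels $\pm1/2$ with mean in $\mathcal F_d/8$, the Kullback–Leibler divergence is at most a constant times the squared $L^2$ distance. The entropy estimate and Yang and Barron (1999, Theorem 1) then show that no method learns $\mathcal F_d$ to error $cm^{-(d+3)/(2d+3)}$.

Now suppose that a hyper-kernel method learns $\mathcal F_d$ to error $\epsilon$. By (1), its output lies in a random space $V$ of dimension at most $m^3+1$, whose law does not depend on the target. Each neuron is within $\sqrt\epsilon$ of $V$ with probability at least $3/4$.

Take an $m^{-2}$-net of the unit sphere of size at most $(3m^2)^{d+1}$. With positive probability, the sum of $C\log m$ independent copies of $V$ is within $\sqrt\epsilon$ of $g_v$ for every $v$ in the net. By convexity, it is then within $\sqrt\epsilon+\sqrt2\,m^{-2}$ of every element of $\mathcal F_d$. Since $d\ge3$, the width estimate gives $\epsilon\ge c(m^3\log m)^{-3/d}$.

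**Upper bound.** We construct a hyper-kernel such that, for almost all inputs, every $f\in\mathcal F_d$ is within squared distance
$$C\big(m^{-1}+m^{-9/d}\big)\log^3m\tag{11}$$
of a function of the form (1). The method returns a function of that form whose distance to $\tilde f$ is within $1/m$ of the infimum. The triangle inequality then proves the theorem.

*Step 1: a multilevel dictionary.* By homogeneity, it suffices to treat neurons $g_v$ with $v$ on the boundary of $[-1,1]^{d+1}$. For such $v$, we have $\rho_X\{|\langle v,(x,1)\rangle|\le u\}\le Cu$.

On each face, let $Q_\ell$ denote piecewise multilinear interpolation in $v$ on the grid of mesh $2^{-\ell}$, with $Q_{-1}=0$. The difference $g_v(x)-(Q_\ell g)_v(x)$ is at most $C2^{-\ell}$ in absolute value. It vanishes unless $|\langle v,(x,1)\rangle|\le C2^{-\ell}$, because $Q_\ell$ reproduces affine functions of $v$. Hence $\|g_v-(Q_\ell g)_v\|\le C2^{-3\ell/2}$.

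Since $Q_\ell Q_{\ell-1}=Q_{\ell-1}$, the function $(Q_\ell g-Q_{\ell-1}g)_v$ is a convex combination of the functions $g_{v'}-(Q_{\ell-1}g)_{v'}$, with $v'$ in the grid of level $\ell$. There are at most $C2^{\ell d}$ of these, each of norm at most $C2^{-3\ell/2}$.

Divide them by this bound and list them by level, up to the level at which $2^{\ell d}\asymp m^3$. This gives bounded functions $\psi_1,\dots,\psi_N$ with $\|\psi_j\|\le1$ and $N\le Cm^3$. Put $a=3/(2d)\le1/2$. By convexity, every $f\in\mathcal F_d$ is within $Cm^{-9/(2d)}$ of $C\log m$ times a function
$$\varphi=\sum_{j\le N}z_j\psi_j,\qquad \sum_jj^a|z_j|\le1 .$$

*Step 2: few blocks suffice.* Let $p_0=\lfloor cm^2/\log m\rfloor$. Cut each dyadic range of indices into at most $p_0$ intervals of nearly equal length. This gives $p\le\binom m2$ blocks $J_r$, and the block containing $j$ has at most $1+j/p_0$ elements. Put
$$\epsilon_0=6\big(1+N^{1-2a}/p_0\big)/m\le C\big(m^{-1}+m^{-9/d}\log m\big).$$
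Keep each index $j$ independently with probability $\pi_j=\min\{1,|z_j|/(\epsilon_0j^a)\}$. Give it the coefficient $z_j'=z_j/\pi_j$ if it is kept, and $0$ otherwise.

The function $\varphi'=\sum_jz_j'\psi_j$ satisfies $\mathbb E\|\varphi'-\varphi\|^2\le\epsilon_0$. The union $A$ of the blocks containing a kept index satisfies
$$\mathbb E|A|\le\sum_j\pi_j(1+j/p_0)\le m/6 .$$
Some outcome therefore has $\|\varphi'-\varphi\|^2\le3\epsilon_0$ and $|A|\le m/2$.

*Step 3: representation.* Let $\psi_j^\iota(x)=\psi_j(x)+\iota e^{jx^{(1)}}$, where $x^{(1)}$ is the first coordinate and $0<\iota<1$. Put
$$K_r=\gamma+\sum_{j\in J_r}\psi_j^\iota\otimes\psi_j^\iota,\qquad \underline k=\sum_rK_r\otimes K_r .$$
The constant $\gamma>0$ is chosen so that every $K_r$ is pointwise nonnegative for all $\iota\in(0,1)$. Then $\underline k$ is a hyper-kernel. We claim that for almost all $(\iota,x_1,\dots,x_m)$:

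1. the matrix $(K_r(x_i,x_{i'}))_{i<i',\,r\le p}$ has rank $p$;
2. for every $A\subset[N]$ with $|A|<m$, the vectors $\mathbf 1$ and $(\psi_j^\iota(x_l))_{l\le m}$, $j\in A$, are linearly independent.

Each claim follows from the nonvanishing of a minor, which is a polynomial in $\iota$. Its top coefficient is the same minor with $\psi_j^\iota$ replaced by $e^{jx^{(1)}}$ and $\gamma$ by $0$. It suffices to show that this coefficient is almost surely nonzero.

For the first claim, a nonzero polynomial $\sum_rc_r\sum_{j\in J_r}u^j$ has at most $p-1$ sign changes, because the blocks are intervals. By Descartes' rule it has at most $p-1$ positive roots. The $\binom m2\ge p$ numbers $\exp(x_i^{(1)}+x_{i'}^{(1)})$ are almost surely distinct, so the coefficient is nonzero. The second claim follows in the same way, since a nonzero polynomial $c_0+\sum_{j\in A}c_ju^j$ has at most $|A|$ positive roots.

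By Fubini's theorem, we can fix an arbitrarily small $\iota$ for which both claims hold almost surely. By the first, $\hat k=\sum_{r:J_r\subset A}K_r$ has the form required in (1). By the second, there is an $\alpha\perp\mathbf 1$ with $\sum_l\alpha_l\psi_j^\iota(x_l)=z_j'$ for all $j\in A$. Then
$$\sum_l\alpha_l\hat k(x_l,\cdot)=\sum_jz_j'\psi_j^\iota .$$
Since $|z_j'|\le\max\{1,\epsilon_0N^a\}$, this function is within $1/m$ of $\varphi'$ when $\iota$ is small, uniformly in $\varphi$. Multiplying by $C\log m$ gives (11). ∎
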